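\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{Sharp Orders of Expansion for Singular Optimal Control\\ with Recursive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dong and Meng expanded a recursive cost to second order around a singular optimal control, for systems with uncontrolled diffusion. We determine how far this expansion can be continued when the control domain is compact, the spikes are evenly spread, and the coefficients have bounded derivatives of all orders in the state and cost variables. For a classical cost it continues to every order. For a recursive cost the critical order is $2$ for random coefficients, $3$ for deterministic coefficients measurable in time, and $4$ for deterministic coefficients Lipschitz in time. The example for order $4$ is smooth in all variables and has a two-dimensional noise. In the deterministic measurable case, the exponent $4$ in the mean square estimate of Dong and Meng can be raised to any number below $5$, and to none above $5$. The third-order necessary condition, in integral form, holds for deterministic coefficients and fails for a random terminal cost.
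\end{abstract}

\section{Introduction}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\F,\PP)$, with augmented filtration $\{\F_t\}$. We study the state equation
\begin{equation}\label{sde}
x(t)=x_0+\int_0^tb(s,x(s),u(s))ds+\int_0^t\sigma(s,x(s))dW_s
\end{equation}
in $\R^n$, together with the scalar backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
y(t)=h(x(T))+\int_t^Tf(s,x(s),y(s),z(s),u(s))ds-\int_t^Tz(s)dW_s .
\end{equation}
The recursive cost is $J(u):=y(0)$. The control domain $U$ is a compact subset of a Euclidean space and need not be convex.

\begin{definition}
The set $\Uad$ of admissible controls consists of all predictable processes with values in $U$.
\end{definition}

\begin{problem}
Find $\bar u\in\Uad$ with $J(\bar u)=\inf_{u\in\Uad}J(u)$.
\end{problem}

Necessary conditions come from expanding the cost. Replace an optimal control $\bar u$ by another control $u$ during a fraction $\eps$ of the time, spread evenly over $[0,T]$, and call the resulting cost $J^\eps$. Differentiating the system along the optimal trajectory produces a formal series
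\begin{equation}\label{series}
J^\eps\sim J(\bar u)+\eps J_1+\eps^2J_2+\eps^3J_3+\cdots .
\end{equation}
The inequality $J_1\ge0$ is the maximum principle. If $J_1=0$, the direction $u$ is called singular, and $J_2\ge0$ is the second-order condition. For a classical cost, that is, for $f$ independent of $(y,z)$, smooth coefficients make $J^\eps$ a smooth function of $\eps$. The procedure then never stops: the first nonzero $J_k$ must be positive.

For a recursive cost there is an obstruction. The equation for $J_2$ contains $f_{zz}Z_1^2$, where $Z_1$ is the first variation of $z$. This term is integrable by the basic estimate for BSDEs. The equation for $J_3$ contains $f_{zzz}Z_1^3$, about which that estimate says nothing. We ask whether this obstruction is real. Call the \emph{critical order} of a class of problems the supremum of the numbers $s$ such that
\[
J^\eps=J(\bar u)+\sum_{1\le k<s}\eps^kJ_k+O(\eps^s)
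\]
for every problem in the class, every optimal control and every singular direction.\\

We first recall what is known. Second-order conditions for deterministic singular controls are surveyed by Gabasov and Kirillova \cite{GK}. The evenly spread variation used here is the one employed by Lou \cite{Lou} for ordinary differential equations. For classical stochastic costs, Tang \cite{Ta} treated uncontrolled diffusions, and H.~Zhang and X.~Zhang \cite{ZZ} treated controlled diffusions by an expansion with four adjoint equations. For recursive costs, Hu \cite{Hu} found the variational equations that give the global maximum principle. Dong and Meng \cite{DM} then obtained the second-order condition for \eqref{sde}--\eqref{bsde}, with deterministic coefficients measurable in time. Their key estimate \cite[Lemma 4]{DM} bounds the mean square of the remainder in the second-order expansion of $y$ by $o(\eps^4)$. L.~Zhang \cite{LZ} later derived second-order conditions for recursive costs with convex control domains. We know of no earlier rate for the remainder of Dong and Meng, and of no third-order result for their problem. Expansions of high order are available for smooth Markovian BSDEs without control, see for instance \cite{FT}. They do not apply here, because an optimal control need not depend smoothly on the noise.\\

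We find the critical order in three classes. In each, the coefficients have bounded derivatives of all orders in $(x,y,z)$.
\begin{center}
\begin{tabular}{lcc}
\hline
Coefficients & Critical order & $J_1=J_2=0\ \Rightarrow\ J_3\ge0$\\
\hline
random & $2$ & false\\
deterministic, measurable in $t$ & $3$ & true\\
deterministic, Lipschitz (or $C^\infty$) in $t$ & $4$ & true\\
\hline
\end{tabular}
\end{center}
The gains in the last two rows come from optimality. The gap between the perturbed cost process and the value function is, after discounting, a nonnegative supermartingale. It has size $\eps$, but in a singular direction it starts at size $\eps^2$. This forces $Z_1$ to be more than square integrable. Three examples show that the gains are the best possible. The third uses $d=2$ and rests on the fact that planar Brownian motion hits a small disc with only logarithmically small probability.

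Section 2 states the results. Section 3 reduces the expansion to the integrability of $Z_1$, and Section 4 proves that integrability. Section 5 constructs the examples.

\section{Formulation of the Problem and the Main Results}

\subsection{Notations}

We write $\Theta=(x,y,z)$, $\E_t=\E[\,\cdot\,|\F_t]$, $\mu=dt\otimes d\PP$ and $\jb x=1+|x|$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$. The space $M^p$ consists of the adapted triples, with $x$ and $y$ continuous, for which
\[
\|\Theta\|_{M^p}:=\Big\|\sup_t|x(t)|+\sup_t|y(t)|+\Big(\int_0^T|z|^2dt\Big)^{1/2}\Big\|_p<\infty .
\]
Positive constants $c,C$ may change from line to line and never depend on $\eps$. The notation $A\asymp B$ means $cB\le A\le CB$.

\subsection{Basic Assumptions}

\begin{assumption}\label{A1}
The coefficients are jointly measurable and may be random, with $b,\sigma,f$ predictable and $h$ measurable with respect to $\F_T$. They are continuous in $u$, uniformly bounded at $\Theta=0$, and smooth in $\Theta$. Each of their $\Theta$-derivatives of order at least one is uniformly bounded.
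\end{assumption}

\begin{assumption}\label{A2}
The coefficients are deterministic.
\end{assumption}

\begin{assumption}\label{A3}
For $F=b,\sigma,f$ we have $|F(t,\Theta,u)-F(s,\Theta,u)|\le C|t-s|\jb\Theta$.
\end{assumption}

The upper bounds below use only four derivatives.

A \emph{relaxed control} is a predictable triple $(v_0,v_1,\theta)$ with values in $U\times U\times[0,1]$. It acts through the coefficients $(1-\theta)F(\cdot,v_0)+\theta F(\cdot,v_1)$ for $F=b,f$. We shall use the standard estimates in the following form; see \cite{BDHPS} for the backward part.

\begin{lemma}\label{stab}
Let Assumption \ref{A1} hold and let $p>1$. For each relaxed control, \eqref{sde}--\eqref{bsde} has a unique solution, and $\|\Theta\|_{M^p}\le C\jb{x_0}$. Suppose that $\tilde\Theta\in M^p$ starts from $\tilde x_0$ and solves the same system with errors $\rho_b,\rho_\sigma,\rho_f,\rho_h$ added to the coefficients. Then
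\[
\|\tilde\Theta-\Theta\|_{M^p}\le C|\tilde x_0-x_0|+C\Big\||\rho_h|+\int_0^T(|\rho_b|+|\rho_f|)dt+\Big(\int_0^T|\rho_\sigma|^2dt\Big)^{1/2}\Big\|_p .
\]
These facts use only the Lipschitz and growth bounds, and hold on subintervals with the same constants. A linear system with bounded coefficients is uniquely solvable in $M^p$ if the norm on the right is finite for its free terms.
\end{lemma}

\subsection{The Main Results}

Let $\bar u$ be optimal, with solution $\bar\Theta$, and let $u\in\Uad$. Denote by $\Theta^\eps$ the solution for the relaxed control $(\bar u,u,\eps)$, by $F^\eps$ its coefficients, and put $J^\eps=y^\eps(0)$. By Lemma \ref{chat} below, $\Theta^\eps$ is the limit, as $N\to\infty$, of the spike variations on the sets
\[
\bigcup_{j=0}^{N-1}\big[jT/N,\ (j+\eps)T/N\big).
\]
All our estimates therefore hold for these spike variations if $N=N(\eps)$ is large enough.

For $F=b,\sigma,f,h$ put $\bar F=F(t,\bar\Theta,\bar u)$ and $\delta F=F(t,\bar\Theta,u)-\bar F$, and likewise for the $\Theta$-derivatives $F',F'',F'''$. The $k$-th variation $\Theta_k=(X_k,Y_k,Z_k)$ solves the linear system
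\[
dX_k=b_kdt+\sigma_kdW,\quad X_k(0)=0,\qquad dY_k=-f_kdt+Z_kdW,\quad Y_k(T)=h_k,
\]
where $F_k$ is the coefficient of $\eps^k$ in the formal expansion of $F^\eps(\bar\Theta+\sum_j\eps^j\Theta_j)$. Thus
\begin{align*}
F_1&=\bar F'\Theta_1+\delta F,\\
F_2&=\bar F'\Theta_2+\tfrac12\bar F''(\Theta_1)^2+\delta F'\Theta_1,\\
F_3&=\bar F'\Theta_3+\bar F''(\Theta_1,\Theta_2)+\tfrac16\bar F'''(\Theta_1)^3+\delta F'\Theta_2+\tfrac12\delta F''(\Theta_1)^2 .
\end{align*}
We say that $\Theta_k$ \emph{exists} if Lemma \ref{stab} provides it for some $p>1$. The first two variations always exist and belong to every $M^p$. Set
\[
J_k=Y_k(0),\qquad R_k^\eps(t)=y^\eps(t)-\bar y(t)-\sum_{j=1}^k\eps^jY_j(t).
\]

\begin{definition}
A control $u\in\Uad$ is a singular direction for $\bar u$ if $J_1=0$.
\end{definition}

Following \cite{DM}, we call $\bar u$ \emph{singular on} $V\subset U$ if the Hamiltonian $p\cdot b+q\cdot\sigma+f$ has, along $\bar\Theta$, the same value at every point of $V$ as at $\bar u(t)$. Here $(p,q)$ is the first-order adjoint process. Every $V$-valued control is then a singular direction. In the notation of \cite{DM}, It\^o's formula gives $Y_1=p^*X_1$ and $Y_2=p^*X_2+\frac12P(X_1)^2+y_2$, so $R^\eps_2$ is their remainder for evenly spread spikes.

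In the theorems, $\delta>0$ and $p\ge1$ are arbitrary, and $\eps\downarrow0$. Part (i) of the first theorem is essentially the estimate of Dong and Meng. Part (ii) shows that nothing more is true for random coefficients.

\begin{theorem}\label{T1}
{\rm(i)} Under Assumption \ref{A1}, $\E\sup_t|R_2^\eps(t)|^p=o(\eps^{2p})$.

{\rm(ii)} Let $\varpi>0$ be a function with $\varpi(0+)=0$. There is a problem satisfying Assumption \ref{A1}, with $n=d=1$, $U=\{0,1\}$ and only $h$ random, which has an optimal control singular on $U$ with the following property. In the direction $u\equiv1$ all variations exist, and
\[
J_1=J_2=0,\qquad J_3<0,\qquad \limsup_{\eps\downarrow0}\frac{R_2^\eps(0)}{\eps^2\varpi(\eps)}=\infty .
\]
\end{theorem}

\begin{theorem}\label{T2}
{\rm(i)} Let Assumptions \ref{A1} and \ref{A2} hold, let $\bar u$ be optimal and let $u$ be a singular direction. Then $Z_1\in L^r(\mu)$ for all $r<3$, and
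\[
R_2^\eps(0)=O(\eps^{3-\delta}),\qquad \E\sup_t|R_2^\eps(t)|^p=O(\eps^{2p+1-\delta}).
\]

{\rm(ii)} If in addition $J_2=0$, then $\Theta_3$ exists, $R_3^\eps(0)=O(\eps^{4-\delta})$, and $J_3\ge0$.

{\rm(iii)} For every real $s\ge3$ there is a problem satisfying Assumptions \ref{A1} and \ref{A2}, with $d=1$ and $U=\{0,1\}$, which has an optimal control singular on $U$ with the following property. In the direction $u\equiv1$ we have $\Theta_k=0$ for all $k\ge3$, and yet $R_2^\eps(0)\asymp\eps^s$. For $s=3$,
\[
Z_1\notin L^3(\mu),\qquad \E\sup_t|R_2^\eps(t)|^p\ge c\,\eps^{2p+1}.
\]
\end{theorem}

Taking $s$ slightly larger than $3$ shows that, in this class, no power series of any kind approximates $J^\eps$ to a fixed order above three.

\begin{theorem}\label{T3}
{\rm(i)} Let Assumptions \ref{A1}--\ref{A3} hold, let $\bar u$ be optimal and let $u$ be a singular direction. Then $Z_1\in L^r(\mu)$ for all $r<4$, $\Theta_3$ exists, and $R_3^\eps(0)=O(\eps^{4-\delta})$.

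{\rm(ii)} There is a problem with $d=2$, $U=[0,1]$ and deterministic coefficients of class $C_b^\infty$ in all variables, which has an optimal control and a singular direction with the following property. We have $\Theta_k=0$ for all $k\ge3$, and yet, for every $r>4$,
\[
Z_1\notin L^r(\mu),\qquad \limsup_{\eps\downarrow0}\eps^{-r}R_3^\eps(0)=\infty .
\]
\end{theorem}

We do not decide whether $\delta=0$ is allowed in the upper bounds, and we do not claim these bounds for arbitrary spike sets. The direction in Theorem \ref{T3}(ii) is constant on an initial interval and equals $\bar u$ afterwards.

\section{Second and Third Order Taylor Expansion}

This section uses only Assumption \ref{A1}; optimality plays no role. The first lemma is the stochastic version of \cite[Lemma 2.2]{Lou}.

\begin{lemma}\label{chat}
Let $\Theta$ be the solution for a relaxed control $(v_0,v_1,\theta)$. Let $v^N(t)=v_1(t)$ if the fractional part of $Nt/T$ is less than $\theta(t)$, and $v^N(t)=v_0(t)$ otherwise. Then the solutions for $v^N$ converge to $\Theta$ in every $M^p$. In particular, an optimal control is also optimal among relaxed controls.
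\end{lemma}

\begin{proof}
Let $\theta^N$ be the indicator of the first case. For each $\omega$, $\theta^N\to\theta$ weakly-$*$ in $L^\infty(0,T)$. For simple $\theta$ this is the Riemann--Lebesgue lemma, and a general $\theta$ lies between two uniformly close simple functions. Hence, for $F=b,f$,
\[
e_F^N(t):=\int_0^t(\theta^N-\theta)\big[F(s,\Theta,v_1)-F(s,\Theta,v_0)\big]ds\longrightarrow0
\]
uniformly in $t$, almost surely. By dominated convergence, $\sup_t|e_F^N|\to0$ in every $L^p$. The triple $(x+e_b^N,y-e_f^N,z)$ solves the system for $v^N$ with errors bounded by $C\sup_t(|e_b^N|+|e_f^N|)$. Apply Lemma \ref{stab}.
\end{proof}

\begin{lemma}\label{exp}
{\rm(a)} For every $p>1$,
\[
\|\Theta^\eps-\bar\Theta\|_{M^p}\le C\eps,\qquad \|\Theta^\eps-\bar\Theta-\eps\Theta_1\|_{M^p}\le C\eps^2,\qquad \big\|\sup_t|R_2^\eps|\big\|_p=o(\eps^2).
\]

{\rm(b)} If $Z_1\in L^r(\mu)$ for all $r<3$, then $\E\sup_t|R_2^\eps|^p=O(\eps^{2p+1-\delta})$ for all $p\ge1$ and $\delta>0$.

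{\rm(c)} If $Z_1\in L^r(\mu)$ for all $r<4$, then $\Theta_3$ exists and $R_3^\eps(0)=O(\eps^s)$ for all $s<4$.
\end{lemma}

\begin{proof}
The triple $\bar\Theta+\sum_{j\le k}\eps^j\Theta_j$ solves the system for $\Theta^\eps$ with errors $-\rho_F^k$, where
\[
\rho^k_F=F^\eps\Big(\bar\Theta+\sum_{j=1}^k\eps^j\Theta_j\Big)-\bar F-\sum_{j=1}^k\eps^jF_j .
\]
Put $\alpha=\eps\jb{\Theta_1}$, $\beta=\eps^2|\Theta_2|$ and $\gamma=\eps^3|\Theta_3|$. Then $|\rho_F^1|\le C\alpha^2$, and
\begin{align}
|\rho^2_F|&\le C(\alpha\wedge1)(\alpha^2+\beta)+C\beta^2,\label{rho2}\\
|\rho^3_F|&\le C(\alpha\wedge1)\alpha(\alpha^2+\beta)+C\beta^2+C\gamma\big(\alpha+\beta+(\gamma\wedge1)\big).\label{rho3}
\end{align}
To see this, add the increments one at a time.
\begin{itemize}
\item The Taylor polynomial of $F^\eps(\bar\Theta+\eps\Theta_1)$ of degree $k$ in $\eps$ has error $O(\alpha^{k+1}\wedge\alpha^k)$.
\item Adding $\eps^2\Theta_2$ contributes $(F^\eps)'(\bar\Theta+\eps\Theta_1)\eps^2\Theta_2+O(\beta^2)$. This derivative equals $\bar F'+O(\alpha\wedge1)$, and also $\bar F'+\eps\bar F''\Theta_1+\eps\delta F'+O(\alpha^2\wedge\alpha)$.
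\item Adding $\eps^3\Theta_3$ contributes $\eps^3\bar F'\Theta_3$, with error $O(\gamma\min\{1,\alpha+\beta+\gamma\})$.
\end{itemize}
For $F=b,\sigma,h$ only the $X_j$ occur, and $\sup_t|X_j|$ has all moments. These errors contribute $O(\eps^{k+1})$ in Lemma \ref{stab}. It remains to estimate $\int_0^T|\rho_f^k|dt$.

(a) The bound on $\rho^1_f$ gives the second estimate, which implies the first. Next, $\|\int\beta^2dt\|_p\le C\eps^4$. The variable
\[
I_\eps:=\eps^{-2}\int_0^T(\alpha\wedge1)(\alpha^2+\beta)dt
\]
tends to zero and is dominated by $I:=\int_0^T(\jb{\Theta_1}^2+|\Theta_2|)dt$, which has all moments. This gives the third estimate.

(b) For $2<r<3$,
\[
\E I_\eps\le\eps^{r-2}\,\E\int_0^T\jb{\Theta_1}^rdt+\eps\,\E\int_0^T\jb{\Theta_1}|\Theta_2|dt\le C\eps^{r-2}.
\]
For $0<\theta<1$, H\"older's inequality gives $\E I_\eps^p\le\E[I_\eps^\theta I^{p-\theta}]\le C\eps^{\theta(r-2)}$. Taking $r$ near $3$ and $\theta$ near $1$ proves the claim for $p>1$. The case $p=1$ follows by Jensen's inequality from exponents close to $1$.

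(c) The free terms of the third variational system have finite norm for $1<p<4/3$, so $\Theta_3\in M^p$ for these $p$. Fix $3<s<4$ and $p>1$ with $sp<4$. We have
\[
(\alpha\wedge1)\alpha^3\le\alpha^s,\qquad(\alpha\wedge1)\alpha\beta\le\alpha^s+\beta^2,\qquad\gamma(\gamma\wedge1)\le\gamma^{s/3}.
\]
Thus \eqref{rho3} yields
\[
|\rho_f^3|\le C\eps^s\Big(\jb{\Theta_1}^s+|\Theta_2|^2+|\Theta_3|\big(\jb{\Theta_1}+|\Theta_2|\big)+|\Theta_3|^{s/3}\Big).
\]
The time integral of each term in the bracket lies in $L^p$, by H\"older's inequality and $sp<4$. Lemma \ref{stab} completes the proof.
\end{proof}

Theorem \ref{T1}(i) follows from part (a).

\section{Proof for the Upper Bounds}

Assumptions \ref{A1} and \ref{A2} are in force in this section, and $\bar u$ is optimal.

\subsection{The Value Process}

Let $\V(t,x)$ be the infimum of $y(t)$ for the system started at $(t,x)$, over relaxed controls that depend only on the increments of $W$ after $t$. It is deterministic. By Lemma \ref{stab}, it is uniformly Lipschitz in $x$ and of linear growth. By Lemma \ref{chat}, $\V(0,x_0)=J(\bar u)$.

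For a given control and its state process, let $G_{s,t}[\xi]$ be the value at time $s$ of the BSDE with generator $f$ and terminal value $\xi$ at time $t$. The dynamic programming principle of Peng \cite{Pe92} states that
\begin{equation}\label{dpp}
\V(s,x(s))\le G_{s,t}\big[\V(t,x(t))\big],\qquad s\le t,
\end{equation}
and that, for deterministic $x(s)$, equality holds after taking the infimum over controls. Continuity of the coefficients in time is not needed. Indeed, freezing the Brownian path up to $t$ shows that $y(t)\ge\V(t,x(t))$ for every control. Pasting nearly optimal controls over a fine countable partition of $\R^n$ gives a continuation with $y(t)\le\V(t,x(t))+\delta$. Comparison and stability for BSDEs then give both assertions.

Let $X$ be the state at time $t+\tau$ of the system started at $(t,x)$, and let $\psi=\V(t+\tau,\cdot)$. Compare the BSDE with terminal value $\psi(X)$ to the constant $\psi(x)$. This gives $\E\int_t^{t+\tau}|z|^2ds\le C\tau\jb x^2$, and therefore
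\begin{equation}\label{short}
\big|G_{t,t+\tau}[\psi(X)]-\E\psi(X)\big|\le C\tau\jb x .
\end{equation}
In particular $|\V(t+\tau,x)-\V(t,x)|\le C\sqrt\tau\jb x$, so $\V$ is continuous.

\begin{lemma}\label{value}
Put $V^\eps(t)=\V(t,x^\eps(t))$ and $D^\eps=y^\eps-V^\eps$. There are $\zeta^\eps\in L^2(\mu)$ and an increasing process $K^\eps$, with $K^\eps(0)=0$ and $K^\eps(T)\in L^2$, such that
\begin{equation}\label{dm}
dV^\eps=-f^\eps(t,x^\eps,V^\eps,\zeta^\eps)dt+dK^\eps+\zeta^\eps dW .
\end{equation}
Moreover:

{\rm(a)} $|\zeta^\eps|\le C\jb{x^\eps}$, and $|\zeta^\eps|\le C$ if $b$ and $\sigma$ are bounded;

{\rm(b)} $\Gamma^\eps D^\eps$ is a nonnegative supermartingale, where $\Gamma^\eps>0$, $\Gamma^\eps(0)=1$, and $\sup_t(1/\Gamma^\eps)$ is bounded in every $L^p$, uniformly in $\eps$;

{\rm(c)} $V^0=\bar y$ and $\zeta^0=\bar z$.
\end{lemma}

\begin{proof}
Inequality \eqref{dpp} extends to stopping times, first with finitely many values and then by continuity. We use the nonlinear Doob--Meyer theorem \cite[Theorem 3.3]{Pe99}. It says that a right-continuous process with square integrable supremum which satisfies this inequality, for a Lipschitz generator square integrable at the origin, has a decomposition \eqref{dm}.

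(a) Take a uniform partition $(t_i)$ of mesh $\tau$, with Brownian increments $\Delta_iW$. As $\tau\to0$,
\begin{equation}\label{ident}
\sum_i\ind_{[t_i,t_{i+1})}\,\tau^{-1}\E_{t_i}\big[V^\eps(t_{i+1})\Delta_iW\big]\longrightarrow\zeta^\eps\quad\text{in }L^1(\mu).
\end{equation}
Indeed, the martingale part of $V^\eps$ contributes the projection of $\zeta^\eps$ on adapted step processes. The remaining part has total variation in $L^2$, so its contribution has norm at most $C\|\max_i|\Delta_iW|\|_2\to0$. In \eqref{ident} we may subtract $\V(t_{i+1},x^\eps(t_i))$ from $V^\eps(t_{i+1})$. The Lipschitz property of $\V$ then gives (a).

(b) By \eqref{dpp} with $t=T$, we have $D^\eps\ge0$. Linearizing $f^\eps$, we find uniformly bounded processes $a_1,a_2$ with
\begin{equation}\label{gap}
dD^\eps=-\big[a_1D^\eps+a_2\cdot(z^\eps-\zeta^\eps)\big]dt-dK^\eps+(z^\eps-\zeta^\eps)dW .
\end{equation}
Define $\Gamma^\eps$ by $d\Gamma^\eps=\Gamma^\eps(a_1dt+a_2dW)$ and apply It\^o's formula.

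(c) Since $D^0(0)=0$, part (b) gives $D^0\equiv0$.
\end{proof}

Under Assumption \ref{A3} the integrand $\zeta^\eps$ is a H\"older function of the state. Semiconcavity and time regularity of recursive value functions were studied in \cite{BHL}, and differentiability of value functions along the noise in \cite{FFR}. We prove the quantitative statement that we need.

\begin{lemma}\label{holder}
Under Assumptions \ref{A1}--\ref{A3}, $\zeta^\eps(t)=\zeta(t,x^\eps(t))$ for a function $\zeta$ satisfying
\begin{equation}\label{hol}
|\zeta(t,x)-\zeta(t',x')|\le C(\jb x+\jb{x'})^2\big(|x-x'|+|t-t'|\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a control, and let $\Theta^\pm$ start from $(t,x\pm e)$. Their average solves the system started from $(t,x)$ with errors $O(|\Theta^+-\Theta^-|^2)$. By Lemma \ref{stab}, the second difference of the cost is at most $C|e|^2$. Hence $\V(t,x)-C|x|^2$ is concave in $x$.

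By \eqref{short} and It\^o's formula, $|\V(T-\tau,x)-h(x)|\le C\tau\jb x^2$. Now $\V(t,\cdot)$ is the value of the problem on $[t,T-\tau]$ with terminal cost $\V(T-\tau,\cdot)$. Translate that problem by $\tau$ and compare it with the original problem on $[t+\tau,T]$. Assumption \ref{A3} and Lemma \ref{stab} give
\begin{equation}\label{tlip}
|\V(t+\tau,x)-\V(t,x)|\le C\tau\jb x^2 .
\end{equation}

Let $X$ be as in \eqref{short}, and let $\Delta W$ be the Brownian increment over $[t,t+\tau]$. Since $\|X-x-\sigma(t,x)\Delta W\|_2\le C\tau\jb x$, we have
\begin{equation}\label{euler}
\E\big|\V(t+\tau,X)-\V(t,x+\sigma(t,x)\Delta W)\big|\le C\tau\jb x^2 .
\end{equation}
With \eqref{dpp} and \eqref{short}, this gives
\[
\E\V(t,x+\sigma(t,x)\Delta W)\ge\V(t,x)-C\tau\jb x^2 .
\]
This inequality extends to all $t\le T$ and $\tau\le1$, with $\Delta W$ of law $N(0,\tau I)$. If $t+\tau>T$ and $\tau\le T/2$, apply it at $t-\tau$ and use \eqref{tlip} and Assumption \ref{A3}. If $\tau>T/2$, it follows from the Lipschitz property in $x$.

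Let $\pi$ be a supergradient of $\V(t,\cdot)$ at $x$, and put $\zeta(t,x)=\sigma^*(t,x)\pi$. The variable
\[
\V(t,x)+\zeta(t,x)\cdot\Delta W+C|\sigma(t,x)\Delta W|^2-\V(t,x+\sigma(t,x)\Delta W)
\]
is nonnegative and has mean at most $C\tau\jb x^2$. Therefore
\begin{equation}\label{lin}
\E\big|\V(t,x+\sigma(t,x)\Delta W)-\V(t,x)-\zeta(t,x)\cdot\Delta W\big|\le C\tau\jb x^2 .
\end{equation}
Compare \eqref{lin} at $(t,x)$ and $(t',x')$, with $\tau=|x-x'|+|t-t'|$. We obtain $\sqrt\tau\,|\zeta(t,x)-\zeta(t',x')|\le C\tau(\jb x+\jb{x'})^2$, which is \eqref{hol} when $\tau\le1$. For $\tau>1$ use $|\zeta|\le C\jb x$.

Finally, let $e_i=V^\eps(t_{i+1})-V^\eps(t_i)-\zeta(t_i,x^\eps(t_i))\cdot\Delta_iW$. Conditional use of \eqref{euler} and \eqref{lin} gives $\|e_i\|_1\le C\tau$. Also $\|e_i\|_2\le C\sqrt\tau$. By interpolation,
\[
\E|e_i\Delta_iW|\le\|e_i\|_{4/3}\|\Delta_iW\|_4\le C\tau^{5/4}.
\]
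So \eqref{ident} identifies $\zeta^\eps(t)$ with $\zeta(t,x^\eps(t))$.
\end{proof}

\subsection{Higher Integrability of the First Variation}

Put $\kappa=1/2$ if Assumption \ref{A3} is imposed, and $\kappa=0$ otherwise. Lemmas \ref{exp}(a), \ref{value} and \ref{holder} give
\begin{equation}\label{xi}
|\zeta^\eps-\bar z|\le\eps^\kappa\,\Xi_\eps\quad\mu\text{-a.e.},
\end{equation}
with random variables $\Xi_\eps$ bounded in every $L^p$, uniformly in $\eps$.

\begin{lemma}\label{key}
If $J^\eps-J(\bar u)\le C\eps^m$ for some $m\in[2,3)$, then $Z_1\in L^r(\mu)$ for all
\[
r<\frac{m+1-2\kappa}{1-\kappa}.
\]
\end{lemma}

\begin{proof}
Let $D^*=\sup_tD^\eps(t)$. By Lemma \ref{value}(c),
\[
D^\eps=(y^\eps-\bar y)+\V(t,\bar x)-\V(t,x^\eps),
\]
so $\|D^*\|_p\le C\eps$ for every $p$. On the other hand, $D^\eps(0)\le C\eps^m$. The maximal inequality for nonnegative supermartingales gives $\E\sup_t(\Gamma^\eps D^\eps)^\theta\le C\eps^{m\theta}$ for every $\theta\in(0,1)$. By H\"older's inequality,
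\[
\E(D^*)^2\le\E\Big[\sup_t(\Gamma^\eps D^\eps)^\theta\,\sup_t(\Gamma^\eps)^{-\theta}\,(D^*)^{2-\theta}\Big]\le C\eps^{m\theta+2-\theta}.
\]

Let $Q$ be the norm of $z^\eps-\zeta^\eps$ in $L^2(\mu)$. Equation \eqref{gap} gives $\|K^\eps(T)\|_2\le C(\|D^*\|_2+Q)$. It\^o's formula for $(D^\eps)^2$ gives
\[
Q^2\le C\|D^*\|_2\big(\|D^*\|_2+Q+\|K^\eps(T)\|_2\big).
\]
Hence $Q^2\le C\E(D^*)^2\le C\eps^{m+1-\delta}$ for every $\delta>0$. Now write
\[
\eps Z_1=(\zeta^\eps-\bar z)+(z^\eps-\zeta^\eps)-(z^\eps-\bar z-\eps Z_1).
\]
The last term has squared $L^2(\mu)$ norm $O(\eps^4)$. By \eqref{xi} and Chebyshev's inequality,
\[
\mu\{|Z_1|>2\eps^{\kappa-1-\delta}\}\le T\,\PP(\Xi_\eps>\eps^{-\delta})+C\eps^{2\delta-2\kappa}\eps^{m+1-\delta}\le C\eps^{m+1-2\kappa}.
\]
Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(i), (ii) and Theorem \ref{T3}(i)]
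In a singular direction, Lemma \ref{exp}(a) allows $m=2$. Lemma \ref{key} then gives every $r<3$ when $\kappa=0$, and every $r<4$ when $\kappa=1/2$. Parts (b) and (c) of Lemma \ref{exp} yield Theorems \ref{T2}(i) and \ref{T3}(i).

If also $J_2=0$, Theorem \ref{T2}(i) allows every $m<3$. A second use of Lemma \ref{key}, with $\kappa=0$, gives $Z_1\in L^r(\mu)$ for all $r<4$. By Lemmas \ref{chat} and \ref{exp}(c),
\[
0\le J^\eps-J(\bar u)=\eps^3J_3+O(\eps^{4-\delta}).
\]
Thus $J_3\ge0$.
\end{proof}

\section{Examples}

In all three examples $T\le4$ and $f=g(z)$. Given $K\ge0$, we take $g$ smooth with
\[
0\le g\le\tfrac18,\qquad g(z)=0\ \text{ for }|z|\le K+1,\qquad g(z)=\tfrac18\ \text{ for }|z|\ge K+2 .
\]
The constant $K$ will be a bound for the martingale integrand of $h(\bar x(T))$. That integrand is then $\bar z$, and $g$ vanishes near it. This has two consequences. First, a control that is optimal for $f=0$ stays optimal for $f=g$, because $g\ge0$. Second, all variations exist and do not involve $g$: we have $Y_k(t)=\E_th_k$, where $h_k$ is the $k$-th Taylor coefficient of $h(x^\eps(T))$.

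State variables that always lie in $[0,1]$ will enter $h$ polynomially. It is understood that $h$ is cut off in these variables outside a neighbourhood of $[0,1]$.

\begin{lemma}\label{detect}
Suppose that $h(x^\eps(T))=h(\bar x(T))+\eps\eta+c_\eps$, where $c_\eps$ is a constant and $\eta=\E\eta+\int_0^Tq\,dW\in L^2$. Then $G^\eps(t):=y^\eps(t)-\E_th(x^\eps(T))$ satisfies
\[
\tfrac19\,\E_t\int_t^T\ind_{\{\eps|q|>2K+3\}}ds\le G^\eps(t)\le\E_t\int_t^T\ind_{\{\eps|q|>1/2\}}ds .
\]
\end{lemma}

\begin{proof}
We have $G^\eps(t)=\E_t\int_t^Tg(z^\eps)ds$. The process $\hat z=z^\eps-\bar z-\eps q$ is the martingale integrand of $\int_0^Tg(z^\eps)ds$. Since this integral is at most $1/2$,
\[
\E_t\int_t^T|\hat z|^2ds\le\E_t\Big(\int_t^Tg(z^\eps)ds\Big)^2\le\tfrac12G^\eps(t).
\]
If $\eps|q|>2K+3$, then $|\hat z|>1$ or $g(z^\eps)=1/8$. This gives the lower bound. If $g(z^\eps)\ne0$, then $\eps|q|>1/2$ or $|\hat z|>1/2$. Hence $8G^\eps(t)\le\E_t\int_t^T\ind_{\{\eps|q|>1/2\}}ds+2G^\eps(t)$, which gives the upper bound.
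\end{proof}

We also record an elementary inequality. Let $\varphi$ be the standard normal density, and let $\ell$ be the hyperbolic tangent of a standard normal variable. The density of $\ell$ is at most $\sup_r\varphi(r)\cosh^2r<3$. If $\Psi$ is concave with $0\le\Psi'\le1$, then
\begin{equation}\label{conc}
\E\Psi(\ell+a)\ge\E\Psi(\ell)+a\,\E\Psi'(\ell)-3a^2,\qquad a\ge0 .
\end{equation}
Indeed, $\Psi(\ell+a)\ge\Psi(\ell)+a\Psi'(\ell+a)$, and $\int_\R[\Psi'(l)-\Psi'(l+a)]dl\le a$.

\subsection*{Example 1: proof of Theorem \ref{T1}(ii)}

Let $T=2$. Choose $\eps_j\downarrow0$ in $(0,1)$ with $j\varpi(\eps_j)\le4^{-j}$, and define $\varkappa\in L^2(1,2)$ by
\[
\varkappa(t)=4(t-1)^{-2/5}+\sum_j\frac4{\eps_j}\ind_{\{t-1<j\varpi(\eps_j)\eps_j^2\}} .
\]
Stop the martingale $\int_1^t\varkappa\,dW$ when its modulus reaches $\sqrt2\|\varkappa\|_{L^2}$, and let $\eta$ be its final value. Then $\eta$ is bounded, centred and independent of $\F_1$. By Doob's inequality, its integrand $q$ equals $\varkappa$ on all of $(1,2)$ with probability at least $1/2$. Consider
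\[
da=\ind_{[0,1)}u\,dt,\quad a(0)=0,\qquad h(a)=a\eta-\tfrac1{36}a^3,\qquad K=0,\qquad\bar u\equiv0 .
\]
In the direction $u\equiv1$ we have $a(2)=\eps$. Hence $J_1=J_2=0$ and $J_3=-1/36$. The process $G^\eps$ is a deterministic constant $G(\eps)$ on $[0,1]$. Lemma \ref{detect} gives
\[
G(\eps)\ge\tfrac1{18}\big|\{\varkappa>3/\eps\}\big|\ge\tfrac1{18}\eps^{5/2}\quad(0<\eps\le1),\qquad G(\eps_j)\ge\tfrac1{18}\,j\varpi(\eps_j)\eps_j^2 .
\]
Since $R_2^\eps(0)=G(\eps)-\eps^3/36\ge G(\eps)/2$, the upper limit in the theorem is infinite.

For any control, $a(2)=a(1)$ is $\F_1$-measurable. So $y(1)=G(a(1))-a(1)^3/36\ge0$, and $y(0)\ge\E y(1)\ge0$. Thus $\bar u$ is optimal. The adjoint process $\E_t\eta$ vanishes on $[0,1]$, so $\bar u$ is singular on $U$.\qed

\subsection*{Example 2: proof of Theorem \ref{T2}(iii)}

J.~Zhang \cite[Example 1]{JZ} showed that a volatility which switches off can make a martingale integrand blow up when the terminal function is irregular. Here the terminal function is smooth, and the optimal control supplies the irregularity.

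Let $T=3$ and $k=s-2\ge1$. Put $\varsigma(t)=\sqrt k\,(2-t)^{(k-1)/2}$ on $[1,2)$ and $\varsigma=0$ elsewhere. The state $(a,\xi,\theta)$ starts at zero and solves
\[
da=\ind_{[0,1)}u\,dt,\qquad d\xi=\varsigma(t)dW,\qquad d\theta=\ind_{[2,3]}u\,dt .
\]
Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Set
\[
h=\psi(\theta)(\tanh\xi+a)+4a^2-\tfrac12a .
\]
The variable $\xi(2)$ is standard normal and independent of $\F_1$. Put $\ell=\tanh\xi(2)$, $\eta=\ind_{\{\ell<0\}}$ and $\bar u=\eta\ind_{[2,3]}$. Then $h(\bar x(T))=\ell\wedge0$, whose integrand is bounded by $K=\sqrt k$. For any control, \eqref{conc} with $\Psi(l)=l\wedge0$, applied conditionally on $\F_1$, gives
\[
\E h(x(T))\ge\E[\ell\wedge0]+\E a(1)^2 .
\]
So $\bar u$ is optimal. The adjoint process is $\E_th_x(\bar x(T))$. Its $\theta$-component is zero, and its $a$-component $\E_t\eta-\frac12$ vanishes on $[0,1]$. Hence $\bar u$ is singular on $U$.

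For $u\equiv1$ and $\eps\le1/3$,
\[
h(x^\eps(T))=h(\bar x(T))+\eps(\eta-\tfrac12)+4\eps^2 .
\]
The same identity holds for the spike variation on any Borel subset of $[0,1]$ of measure $\eps$, so the lower bounds below also apply directly to \cite[Lemma 4]{DM}. We see that $Z_1=q$, that the variations of order three and higher vanish, and that $R_2^\eps=G^\eps$. For $0<\tau<1$,
\[
|q(2-\tau)|=\sqrt{k/\tau}\;\varphi\big(\tau^{-k/2}\xi(2-\tau)\big),
\]
and $q=0$ outside $[1,2]$. Thus $|q(2-\tau)|>\lambda$ exactly when $\xi(2-\tau)^2<\tau^k\log(\tau_\lambda/\tau)$, where $\tau_\lambda=k/(2\pi\lambda^2)$. As $\xi(2-\tau)$ has law $N(0,1-\tau^k)$, for large $\lambda$
\[
\mu\{|q|>\lambda\}\asymp\int_0^{\tau_\lambda}\tau^{k/2}\sqrt{\log(\tau_\lambda/\tau)}\,d\tau\asymp\lambda^{-s}.
\]
Hence $q\notin L^s(\mu)$, and Lemma \ref{detect} gives $R_2^\eps(0)\asymp\eps^s$.

Now let $s=3$ and $\tau=c_0\eps^2$. The event $\{|\xi(2-\tau)|\le\sqrt\tau\}$ has probability $\asymp\eps$. On it, for each $t\in[2-\tau,2-\tau/2]$, we have $|\xi(t)|\le2\sqrt\tau$ with conditional probability at least $1/2$. In that case $|q(t)|\ge\tau^{-1/2}\varphi(2\sqrt2)$, which exceeds $(2K+3)/\eps$ if $c_0$ is small. By Lemma \ref{detect}, $R_2^\eps(2-\tau)\ge\tau/36$ on this event. Therefore $\E\sup_t|R_2^\eps|^p\ge c\eps^{2p+1}$.\qed

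\subsection*{Example 3: proof of Theorem \ref{T3}(ii)}

With smooth coefficients the noise cannot stop abruptly. Instead, we make the controller take an almost irreversible decision while a planar Brownian motion visits a tiny disc. The model is an obstacle problem whose contact set shrinks to a point; compare the logarithmic moduli of continuity in the Stefan problem \cite{CF}.

\medskip\noindent\emph{Step 1. The system.}
Let $T=4$, $d=2$ and $U=[0,1]$. For $i=1,\dots,4$, let $\chi_i$ be smooth, positive on $(i-1,i)$ and zero elsewhere, with $\int\chi_i^2dt=1$. The state $(a,\xi,w,A,\theta)\in\R\times\R^2\times\R^2\times\R\times\R$ starts at zero. With $\nu=\tanh\xi^1$ and $\ell=\tanh\xi^2$, it solves
\[
da=\chi_1^2u\,dt,\quad d\xi=\chi_2dW,\quad dw=\chi_3\nu\,dW,\quad dA=\chi_3^2u\,dt,\quad d\theta=\chi_4^2u\,dt .
\]
Let $\psi$ be smooth and nondecreasing, with $\psi(r)=r$ for $r\le3$ and $\psi$ constant for $r\ge4$. Put $\mathbf e=(1,0)$ and
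\[
h=\theta(\ell+a+A)+(1-\theta)\psi(|w+\nu\mathbf e|^2)-2\nu^2A+4a^2-ma .
\]
The constant $m$ is chosen in Step 2. All coefficients are of class $C_b^\infty$.

From now on $\nu$ and $\ell$ denote the values at time $2$. On $[2,3]$ we use the clock $s=\int_2^t\chi_3^2\in[0,1]$, and subscripts, including those of conditional expectations, refer to this clock. Then $B_s=\mathbf e+\int_2^t\chi_3dW$ is a planar Brownian motion, and $w(T)+\nu\mathbf e=\nu B_1$. The process $A$ ranges over the set $\mathcal A$ of adapted Lipschitz processes with $A_0=0$ and $0\le\dot A\le1$. Minimizing over $\theta\in[0,1]$ turns $h$ into
\[
c(\ell+a,A)+4a^2-ma,\qquad\text{where}\quad c(l,A):=\min\{\nu^2|B_1|^2,\ l+A_1\}-2\nu^2A_1 .
\]

\medskip\noindent\emph{Step 2. An optimal control.}
The functional $I(A)=\E c(\ell,A)$ satisfies $I(A\vee A')+I(A\wedge A')=I(A)+I(A')$. A standard lattice argument now gives a minimizer. If $I(A^j)\le\inf I+2^{-j}$, then $I(\sup_{j\ge N}A^j)\le\inf I+2^{1-N}$, so $\bar A=\limsup_jA^j\in\mathcal A$ is optimal. Define
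\[
\eta=\ind_{\{\ell+\bar A_1<\nu^2|B_1|^2\}},\qquad\eta_s=\E_s\eta,\qquad m=\E\eta,\qquad\Lambda_s(l)=\E_sc(l,\bar A).
\]
By concavity of the minimum,
\begin{equation}\label{super}
\Lambda_s(l)\le\Lambda_s(\ell)+(l-\ell)\eta_s .
\end{equation}
In the same way, $0\le I(A)-I(\bar A)\le\E\int_0^1(\eta_s-2\nu^2)\,d(A-\bar A)_s$ for all $A\in\mathcal A$. So $\bar A$ does not increase where $\eta_s>2\nu^2$. In particular,
\begin{equation}\label{wait}
\bar A_\varrho=0,\qquad\text{where}\quad\varrho:=1\wedge\inf\{s:\eta_s\le3\nu^2\}.
\end{equation}

Let $\bar u$ be zero on $[0,2)$, generate $\bar A$ on $[2,3)$, and equal $\eta$ on $[3,4]$. To see that it is optimal, let $\Psi(\nu,l)$ be the infimum of $\E c(l,A)$ for deterministic $\nu$ and $l$. This function is concave in $l$, with slope in $[0,1]$. Pasting nearly optimal processes over a partition of the parameters shows that $\Lambda_0(\ell)=\Psi(\nu,\ell)$. Since $\Psi(\nu,l)\le\Lambda_0(l)$, inequality \eqref{super} gives $\eta_0=\Psi_l(\nu,\ell)$ almost surely. Hence $m=\E\Psi_l(\nu,\ell)$. Apply \eqref{conc} conditionally on $\F_1$ and $\nu$. For every control, with $a=a(T)$,
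\[
\E h(x(T))\ge\E\big[\Psi(\nu,\ell+a)+4a^2-ma\big]\ge\E h(\bar x(T))+\E a^2 .
\]
So $\bar u$ is optimal for $f=0$. By Lemma \ref{value}(a) and (c), its integrand $\bar z$ is bounded by some $K$. With this $K$, the control $\bar u$ is optimal for $f=g$.

Take $u=1$ on $[0,1)$ and $u=\bar u$ afterwards. Then
\[
h(x^\eps(T))=h(\bar x(T))+\eps(\eta-m)+4\eps^2 .
\]
Thus $J_1=0$, $Z_1$ is the integrand $q$ of $\eta$, $\Theta_k=0$ for $k\ge3$, and $R_3^\eps=G^\eps$. If $G^\eps(0)=O(\eps^r)$ for some $r>4$, Lemma \ref{detect} gives $q\in L^{r'}(\mu)$ for all $r'<r$. It therefore suffices to prove that $q\notin L^r(\mu)$ for every $r>4$.

\medskip\noindent\emph{Step 3. A lower bound for the conditional cost.}
Let $\lambda>0$ be small and $L=\log(1/\lambda)$. In Steps 3--5 we work on the event
\[
\Omega_\lambda=\{\lambda\le\ell\le2\lambda,\ L^{-2}\le\nu\le2L^{-2}\}\in\F_2,\qquad\PP(\Omega_\lambda)\asymp\lambda L^{-2}.
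\]
Constants do not depend on $\lambda$. We claim that, for $l\in[\lambda,1]$ and every stopping time $\tau\le\varrho$,
\begin{equation}\label{low}
\Lambda_\tau(l)\ge6\nu^2l\,\ind_{\{|B_\tau|^2\ge7l\}}-C\lambda^2 .
\end{equation}

For $r>0$ and $v\in\R^2$ put
\[
\pi(r)=\min\{1,\lambda^2e^{r/4}\},\quad\bar\pi(r)=\frac1r\int_0^r\pi,\quad\phi(r)=\int_0^r(1-\bar\pi),\quad\Phi(v,l)=l\,\phi(|v|^2/l).
\]
Then $\phi\in C^2([0,\infty))$ is increasing, $\phi(7)\ge6$, and $r\phi'(r)=\int_0^r(1-\pi)\le\min\{r,8L\}$. Consequently $\phi(r)\le\min\{r,\,1+8L\log^+r\}$. Since $\nu^2\le4L^{-4}$, for small $\lambda$ we get
\begin{equation}\label{term}
\nu^2\Phi(v,l)\le\min\{\nu^2|v|^2,l\}\qquad\text{for }|v|\le2/\lambda,\ l\ge\lambda .
\end{equation}
With $r=|v|^2/l$, direct computation in the plane gives
\[
\tfrac12\Delta_v\Phi=2(1-\pi(r)),\qquad\Phi_l=\phi(r)-r\phi'(r)=\int_0^r(\pi-\bar\pi).
\]
The last integrand is nonnegative. On $[8,8L]$ we have $\bar\pi\le4\pi/r\le\pi/2$, so there it is at least $\pi/2=2\pi'$. Hence $\Phi_l\ge2\pi(r)-2\pi(8)\ge2\pi(r)-15\lambda^2$ for all $r$. It follows that
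\[
\tfrac12\Delta_v\Phi+\alpha(\Phi_l-2)\ge-15\lambda^2\qquad\text{for all }\alpha\in[0,1].
\]
Since $|\nabla_v\Phi|\le2|v|$, It\^o's formula shows that $\Phi(B_s,l+\bar A_s)-2\bar A_s+15\lambda^2s$ is a submartingale. On $\{|B_\tau|\le1/\lambda\}$, we deduce from \eqref{wait}, \eqref{term} and $\Phi\le|v|^2$ that
\[
\Lambda_\tau(l)\ge\nu^2\Phi(B_\tau,l)-15\lambda^2-\E_\tau\big[|B_1|^2\ind_{\{|B_1|>2/\lambda\}}\big]\ge\nu^2\Phi(B_\tau,l)-C\lambda^2 .
\]
On $\{|B_\tau|>1/\lambda\}$, we have $\nu^2|B_1|^2\ge2$ with conditional probability at least $1-\lambda^2$. In that case $c(l,\bar A)\ge l$, and otherwise $c(l,\bar A)\ge-1$. So $\Lambda_\tau(l)\ge l-2\lambda^2$. Both cases give \eqref{low}.

\medskip\noindent\emph{Step 4. Before $\varrho$, the martingale $\eta_s$ is small only inside a small disc.}
Fix $s$. On $\{s\le\varrho\}$ we have $\Lambda_s(\ell)\le\ell$. Otherwise, keeping $A=0$ on the exceptional event would lower $I$. Take $l=\ell/\nu^2\in[\lambda,2\lambda L^4]$. If $s\le\varrho$ and $|B_s|^2\ge7l$, then \eqref{super} and \eqref{low} give
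\[
l\eta_s\ge\Lambda_s(l)-\Lambda_s(\ell)\ge5\ell-C\lambda^2\ge4\ell .
\]
Therefore
\begin{equation}\label{disc}
\eta_s\ge4\nu^2\qquad\text{on }\{s\le\varrho,\ |B_s|^2\ge14\lambda L^4\}.
\end{equation}
In particular $\eta_0\ge4\nu^2$.

\medskip\noindent\emph{Step 5. The martingale reaches $3\nu^2$ with probability at least $c/L$.}
Let $\tau$ be the first time that $\nu^2|B|^2\le\ell/2$. This disc contains the disc of radius $r=\sqrt{\lambda/2}$. The mean time that $B$ spends in the latter during $[0,1]$ is at least $cr^2$. From any starting point it is at most $Cr^2\log(1/r)$. By the strong Markov property, $\PP_0(\tau<1)\ge c/L$, where $\PP_0=\PP(\,\cdot\,|\F_2)$.

Compare $\bar A$ with $A_s=(s-\tau)^+$. On $\{\tau<1\}$, the conditional cost of $A$ is at most
\[
\nu^2\,\E_\tau\big[|B_1|^2-2(1-\tau)\big]=\ell/2 .
\]
On the complement its cost is at most $\ell$. By optimality, $\Lambda_0(\ell)\le\ell(1-c/L)$.

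Let $H=\{\eta_\varrho\le3\nu^2\}$. Outside $H$ we have $\varrho=1$, $\bar A_1=0$ and $\eta=1$, so $\Lambda_\varrho(\ell)=\ell$. On $H$, \eqref{low} gives $\Lambda_\varrho(\ell)\ge-C\lambda^2$. Hence
\[
\Lambda_0(\ell)\ge\ell\big(1-\PP_0(H)\big)-C\lambda^2 .
\]
The two bounds on $\Lambda_0(\ell)$ imply $\PP_0(H)\ge c/L$ for small $\lambda$.

\medskip\noindent\emph{Step 6. Conclusion.}
Apply It\^o's formula to $((4\nu^2-\eta_s)^+)^2$ up to time $\varrho$. On $\Omega_\lambda$,
\[
\E_0\int_0^\varrho\ind_{\{\eta_s<4\nu^2\}}\,d[\eta]_s\ge\nu^4\,\PP_0(H)\ge cL^{-9}.
\]
Return to the original clock, in which $d[\eta]=|q|^2dt$, and set
\[
S_\lambda=\big\{(t,\omega)\in(2,3)\times\Omega_\lambda:\ |B_{s(t)}|^2<14\lambda L^4\big\}.
\]
By \eqref{disc}, $\int_{S_\lambda}|q|^2d\mu\ge c\lambda L^{-11}$. Since $|B_0|=1$, the density of $B_s$ near the origin is bounded uniformly in $s$, so $\mu(S_\lambda)\le C\lambda^2L^2$. If $q\in L^r(\mu)$, H\"older's inequality gives
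\[
c\lambda L^{-11}\le C(\lambda L)^{2-4/r}
\]
for all small $\lambda$. This is impossible for $r>4$, and Theorem \ref{T3}(ii) is proved.\qed

\end{document}
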